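# Leveraging Unknown Correlations in Sparsified Mean Estimation: A Universal Unbiased Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a server that estimates the mean of $n$ vectors after each node has sent it $k$ random coordinates of its vector. A good decoder can exploit correlations among the nodes and with vectors stored at the server. Existing decoders are built for one kind of correlation, whose form or strength must be known or guessed. We show that this knowledge is unnecessary. We give one exactly unbiased, polynomial-time decoder that competes with every unbiased linear decoder of bounded variance, even one designed with full knowledge of the data. Its excess error is an $\varepsilon$-fraction of the errors that such decoders make on the mean and on the individual vectors. For incoherent data it needs $k$ nearly linear in $n$, which is optimal up to logarithms at a fixed compression ratio and accuracy. With $k$ polynomial in $n$, a second decoder competes in the same way with all linear decoders.

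## 1 Introduction

Many distributed learning algorithms repeatedly average high-dimensional vectors held by resource-constrained nodes. Rand-$k$ sparsification is among the cheapest ways to reduce their communication. Each node sends $k$ of its $d$ coordinates at random, keeps no state, and does not coordinate with other nodes.

Jhunjhunwala et al. [1] showed that the server can reduce the resulting error by changing only its decoder. Their Rand-$k$-Spatial estimator exploits the average correlation between nodes, and their Rand-$k$-Temporal estimator exploits similarity to stored vectors. The best spatial estimator depends on a parameter that the server does not know, so a default value is used. Moreover, one parameter cannot describe nodes that form clusters or hold mixtures of a few populations. In the non-IID logistic regression experiment of [1], the spatial estimator did not beat the baselines.

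We ask whether a server that is told nothing can decode as well as one that knows the entire correlation structure. The question is hardest when correlations are strong. The informed server then has a tiny error, which we must match although no coordinate may ever be sent by all nodes.

### 1.1 Main Contributions

The data are deterministic, and the nodes run plain Rand-$k$.

1. *A universal unbiased decoder:* In Section 3 we propose Rand-$k$-Universal. It competes with every unbiased linear decoder of bounded variance, including any way of combining spatial and temporal information (Theorem 2). The guarantee is multiplicative down to a numerical precision $\delta$. The required $k$ is linear in $n$ and in the coherence of the data, up to logarithms, and polylogarithmic in $1/\delta$.
2. *Lower bounds:* No decoder achieves this with $k=o(n)$ at a fixed compression ratio. On Gaussian data, nonlinear decoders cannot beat our linear benchmarks (Theorem 3).
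3. *Competing with all linear decoders:* In Section 4 we show that correlations too rarely observed to be learned are also useless for reconstructing a node. This gives a decoder that reconstructs every node within a factor $1+\varepsilon$ of the best linear decoder, biased or not (Theorem 4).

### 1.2 Related Work

The closest works are [1] and its extension to random projections [2]. Both summarize spatial correlation by one number, and use a heuristic value when it is unknown. Permutation compressors [3], correlated quantization [4] and collaborative compressors [5] benefit from similarity by changing and coordinating the encoders.

When correlations are known, the best unbiased decoder is an instance of classical constructions for missing data and survey sampling [6, 7]; see [8] for a recent treatment. We do not claim Lemma 1 or Theorem 3(a) as new. Covariance estimators based on jointly observed pairs [9, 10] have error proportional to the largest eigenvalue, so their guarantees give relative accuracy at a cost polynomial in the condition number. Matrix completion [11] assumes low rank and does not give unbiased estimates.

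We borrow four ideas. Repeated whitening by an upper bound comes from private and robust covariance estimation [12, 13], where samples are fully observed. We also use cross-fitting [14], iterated random projections [15], and Harris's inequality [16].

## 2 Problem Formulation

**System Model and Notation.** Node $i\le n$ holds $x_i\in\mathbb R^d$ and sends a uniformly random set of $k$ coordinates, independently of the other nodes. Let $p=k/d\le 1/2$ and $q=p/3$. The server wants $\bar x=\frac1n\sum_i x_i$. It may also hold $N-n$ stored vectors, such as the table of Rand-$k$-Temporal or past estimates.

We stack all $N$ vectors as the rows of $X$, and denote the columns by $z_1,\dots,z_d\in\mathbb R^N$. In an iterative algorithm, our results apply to each round conditionally on the past.

Let $G=XX^T/d$, scaled so that $\operatorname{tr}G\le1$. Fix a precision $\delta\in(0,1)$ and put $G_\delta=G+\delta I$. A crude bound on the scale suffices, since it only affects the choice of $\delta$. The *coherence* of the data is
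$$\mu=\max\{1,\ \max_j z_j^TG_\delta^{-1}z_j\}.$$
For every $\delta$, we have $\mu=O(N+\log d)$ with high probability if the columns are i.i.d. Gaussian with any covariance. The same holds for arbitrary data after a common uniformly random rotation, a standard type of preprocessing [17].

We write $\|v\|_B^2=v^TBv$, and use $C,c$ for positive absolute constants. Throughout, $0<\varepsilon\le1/2$. Running times count arithmetic operations.

**Linear Rules.** The *pattern* $S_j\subseteq[N]$ is the set of rows known to the server in column $j$. A pattern of *rate* $\tau$ contains all stored rows, and each node independently with probability $\tau$. Each $S_j$ has rate $p$.

A *target* is a vector $a\in\mathbb R^N$. Node $i$ corresponds to $e_i$, and the mean to $\bar a=\frac1n\sum_{i\le n}e_i$. A *rule* $w$ assigns to each pattern $S$ a vector $w(S)$ supported on $S$, and estimates $a^Tz_j$ by $w(S_j)^Tz_j$. By a linear decoder we mean such a rule. It is *unbiased* if $\mathbb Ew(S)=a$. All estimators in [1] are unbiased rules.

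**Estimation Error Metric.** The mean squared error of a rule is
$$\mathrm{MSE}(w)=d\,\mathbb E\|w(S)-a\|_G^2 .$$
Replacing $G$ by $G_\delta$ defines $\mathrm{MSE}_\delta(w)$. This is the error after noise of variance $\delta$ is added to each entry of $X$.

For $B\succ0$, let $R_a(B)$ be the minimum of $\mathbb E\|w(S)-a\|_B^2$ over all rules, and $V_a(B)$ its minimum over unbiased rules. The rate is $p$ unless stated otherwise. Let $B_S^-$ be the inverse of the principal submatrix on $S$, padded with zeros. For patterns of rate $\tau$, define
$$\Phi_\tau(B)=\big(\mathbb E\,B_S^-\big)^{-1}.$$

**Lemma 1 (Best rules for known correlations).** *The rule $B_S^-Ba$ attains $R_a(B)$. The rule $B_S^-\Phi_p(B)a$ attains*
$$V_a(B)=a^T(\Phi_p(B)-B)a.$$
*The analogous statements hold for any positive, possibly unequal, node rates.*

For $B=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ and $a=\bar a$, the unbiased rule has weights proportional to $1/(1+\rho(|S|-1))$. This is the optimal Rand-$k$-Spatial estimator of [1].

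## 3 Improving Random-$k$ by Learning the Correlations

Suppose the nodes form clusters of relative radius $h$. A good rule then has error of order $h^2$. Estimating the entries of $G$ from jointly sent coordinates typically gives errors of order $(p^2d)^{-1/2}$, however small $h$ is. Some features of $G$ are even further out of reach: a linear relation involving all nodes is visible in a column only with probability $p^n$.

We therefore learn an upper bound on $G$ that is tight wherever the patterns are informative. Call $B\succ0$ **$K$-observable** at rate $\tau$ if
$$\Phi_\tau(B)\preceq KB .$$
In this section the rate is $q$. Observability does not restrict the condition number. For example, $B$ is $q^{-2}$-observable whenever $B^{-1}$ is a weighted graph Laplacian plus a positive diagonal matrix, for any graph and any weights (Appendix A.1).

**The Rand-$k$-Universal estimator.** The parameters are $K\ge1/q$, $\varepsilon$ and $\delta$. Put
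$$\eta=\frac{\varepsilon}{4K},\qquad \theta=\frac{\eta^2}{400},\qquad T=\Big\lceil\log_2\frac{16}\delta\Big\rceil,\qquad M=\Big\lfloor\frac{\varepsilon k}{3T}\Big\rfloor .$$
The server draws two disjoint random training sets $J_1,J_2$, each consisting of $T$ blocks of $M$ coordinates. It does the following for each set.

1. It splits each training pattern into two independent patterns $S_j',S_j''\subseteq S_j$ of rate $q$.
2. It starts from $A_0=2I$ and uses one block per step. Given $A=A_t$, it averages $A_S^-$ over $M$ simulated patterns of rate $q$ to get $\widehat W$. It sets $U=(\widehat W+2\theta A^{-1})^{-1}$ and decodes each column of the block twice:
$$\hat z_j'=UA_{S_j'}^-z_j,\qquad \hat z_j''=UA_{S_j''}^-z_j .$$
3. It updates
$$A_{t+1}=\frac1{2M}\sum_j\big(\hat z_j'(\hat z_j'')^T+\hat z_j''(\hat z_j')^T\big)+\frac\eta2U+\delta I. \tag{1}$$

Coordinates outside $J_1$ are decoded with the matrix $A_T$ learned from $J_1$. Coordinates in $J_1$ use the matrix learned from $J_2$. The decoding rule is a randomized version of the unbiased rule of Lemma 1, given in Appendix A.3. It avoids summing over $2^n$ patterns and remains exactly unbiased.

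The two decodings in (1) have independent errors, so their product estimates $G$. A better $A$ gives better decodings, which in turn give a better $A$.

**Lemma 2 (Refinement).** *If $M\ge C\mu\eta^{-4}\log(NT/\beta)$, then with probability at least $1-\beta$, for all $t<T$,*
$$G_\delta\preceq A_{t+1}\preceq G_\delta+\eta\,\Phi_q(A_t). \tag{2}$$

**Theorem 1 (Rand-$k$-Universal estimation error).** *For every input and every target $a$ supported on the nodes, the estimate $\hat x_a$ satisfies $\mathbb E\hat x_a=X^Ta$. It is computed in time polynomial in $N,d,K,1/\varepsilon$ and $\log(1/\delta)$. If*
$$k\ge C(\mu+n)\,K^4\varepsilon^{-5}\log^2\frac{NK}{\varepsilon\delta},$$
*then for every $K$-observable $B\succeq G_\delta$,*
$$\mathbb E\|\hat x_a-X^Ta\|^2\le(1+C\varepsilon)\,d\,V_a(B).$$

**Competing with informed decoders.** The matrix $B$ can be eliminated from the guarantee. Consider an unbiased rule $w$ for the mean at rate $p$, and unbiased rules $w_1,\dots,w_n$ for the nodes at rate $q$. Call them **$H$-stable** if, for all $z$ supported on the nodes,
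$$\mathbb E\langle w(S)-\bar a,z\rangle^2\le\frac H{n^2}\|z\|^2,\qquad \sum_{i=1}^n\mathbb E\langle w_i(S)-e_i,z\rangle^2\le H\|z\|^2. \tag{3}$$
This is the usual bounded-variance condition on unbiased compression. Weights on stored vectors are unrestricted. Rand-$k$ and Rand-$k$-Temporal satisfy (3) with $H=3/p$. Rand-$k$-Spatial with $0\le\rho\le1$, which includes its Avg and Max versions, satisfies the first inequality with $H=28/p$ (Appendix A.4).

**Theorem 2 (Rand-$k$-Universal oracle inequality).** *Let $H\ge d/k$, and suppose*
$$k\ge C(\mu+n)\,H^4\varepsilon^{-9}\log^2\frac{NH}{\varepsilon\delta}.$$
*With parameters depending only on $H,\varepsilon,\delta$, Rand-$k$-Universal returns an unbiased estimate $\hat x$ such that*
$$\mathbb E\|\hat x-\bar x\|^2\le(1+\varepsilon)\,\mathrm{MSE}_\delta(w)+\frac{\varepsilon}{n^2}\sum_{i=1}^n\mathrm{MSE}_\delta(w_i) \tag{4}$$
*for all $H$-stable rules $w,w_1,\dots,w_n$, including rules chosen with knowledge of $X$.*

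The last term is $\varepsilon$ times the error that the average of the $w_i$ would have if their errors were uncorrelated. Both terms therefore shrink as the data become more predictable. There is no additional error floor that decays only polynomially in $d$.

**A Non-IID Case Study.** Suppose each $x_i$ is close to a mixture of a few population vectors. The columns of the node data then lie near a subspace of $\mathbb R^n$ that the server does not know. Let $P$ be its orthogonal projector and $\nu=\max_iP_{ii}$. For clusters of at least $s$ nodes, $\nu\le1/s$.

**Corollary 1 (Unknown mixtures).** *Let $N=n$, and let $\ell\ge1$ be an integer with $\nu\le p/(6(\ell+1))$. Under the condition of Theorem 2 with $H=9(\ell+1)/p$,*
$$\mathbb E\|\hat x-\bar x\|^2\le\frac{C\ell}{pn^2}\Big(\|(I-P)X\|_F^2+2^{-\ell}\|X\|_F^2+nd\delta\Big).$$

For comparison, Rand-$k$ has error $(1/p-1)\|X\|_F^2/n^2$, and Rand-$k$-Spatial uses only the all-ones direction.

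**Limits of decoding.** The next result justifies both the linear benchmarks and the dependence on $n$.

**Theorem 3 (Lower bounds).** *Decoders here may be nonlinear and may use all coordinates jointly.*

*(a) If the columns are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, every decoder has expected squared error at least $dR_a(\Sigma)$. Every decoder that is unbiased on all inputs has expected squared error at least $dV_a(\Sigma)$.*

*(b) Let $\log n\le k\le cpn$. For every decoder, there are data with $N=n$ and $\mu\le2k$, and $(18/p)$-stable rules, such that*
$$\mathbb E\|\hat x-\bar x\|^2>\frac{cp^2n}{k}\Big(\mathrm{MSE}(w)+\frac1{n^2}\sum_i\mathrm{MSE}(w_i)\Big).$$

Thus, for small $\delta$, a guarantee of the form (4) requires $k=\Omega(p^2n)$.

## 4 Competing with All Linear Decoders

We now drop unbiasedness and stability. An arbitrary rule may have enormous weights, and its error may come mostly from patterns too rare to appear in training. Nevertheless, restricting attention to observable matrices loses almost nothing.

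**Lemma 3 (Unobservable correlations do not help).** *Fix a rate $\tau$ and $K\ge2N/\tau$. There is a $B\succeq G_\delta$ that is $K$-observable at rate $\tau$ and satisfies, at that rate,*
$$R_{e_i}(B)\le\Big(1-\frac N{\tau K}\Big)^{-1}R_{e_i}(G_\delta)\qquad\text{for every node } i.$$

To apply this at a rate close to $p$, we must avoid splitting the patterns. A matrix form of Harris's inequality lets one pattern do the work of two independent ones, at a polynomial cost in $M$.

**Theorem 4 (Optimality among all linear rules).** *If $k$ exceeds a fixed polynomial in $N,\mu,d/k,1/\varepsilon$ and $\log(1/\delta)$, a polynomial-time decoder returns $\hat x_1,\dots,\hat x_n$ with*
$$\mathbb E\|\hat x_i-x_i\|^2\le(1+\varepsilon)\,dR_{e_i}(G_\delta)\qquad\text{for every } i,$$
$$\mathbb E\Big\|\frac1n\sum_i\hat x_i-\bar x\Big\|^2\le dR_{\bar a}(G_\delta)+\frac\varepsilon{n^2}\sum_i dR_{e_i}(G_\delta).$$

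All benchmarks here use the same $k$ as our decoder. The quantity $dR_a(G_\delta)$ is the smallest $\mathrm{MSE}_\delta$ obtainable by choosing weights separately for each of the $2^n$ patterns with knowledge of $X$.

## 5 Conclusion

For incoherent data in high dimension, ordinary Rand-$k$ messages contain enough information for the server to exploit linear correlations almost as well as if it knew them. This requires no model of the correlations and no loss of unbiasedness. Our results are theoretical. The dependence on $n$ in Theorem 2 is optimal up to logarithms, but the powers of $H$ and $1/\varepsilon$ are large, as is the polynomial in Theorem 4. Reducing them, and removing the dependence on coherence, remain open.

## A Proofs of Theoretical Results

We use the matrix Bernstein inequality [18]. Let $Y_1,\dots,Y_M$ be independent symmetric $N\times N$ matrices with $\|Y_j\|\le b$ and $\|\frac1M\sum_j\mathbb EY_j^2\|\le v$. Then
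$$\Pr\Big(\Big\|\frac1M\sum_j(Y_j-\mathbb EY_j)\Big\|>s\Big)\le2N\exp\Big(-\frac{Ms^2}{2v+4bs/3}\Big). \tag{5}$$
The same bound holds for uniform sampling without replacement from a finite collection [19].

### A.1 Proof of Lemma 1

The matrix $\Pi_S=B_S^-B$ is the $B$-orthogonal projector onto vectors supported on $S$. This gives the first claim.

Write $\Phi=\Phi_p(B)$ and $w^*(S)=B_S^-\Phi a$. Then $\mathbb Ew^*=a$. Since $B_S^-BB_S^-=B_S^-$, we also have $\mathbb E\|w^*\|_B^2=a^T\Phi a$. Any other unbiased rule is $w^*+v$, where $v(S)$ is supported on $S$ and $\mathbb Ev=0$. Hence
$$\mathbb E\,v^TBw^*=\mathbb E\,v^T\Phi a=0,$$
so $w^*$ is optimal. Subtracting $\|a\|_B^2$ gives its variance. The argument does not use equality of the rates. ∎

We record some properties for later use. The map $\Phi_\tau$ is positively homogeneous and order-preserving, and $\Phi_\tau(I)\preceq I/\tau$. Also,
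$$z^TB_S^-z=\min\{y^TB^{-1}y:\ y_S=z_S\}. \tag{6}$$
Thus $B_S^-$ increases with $S$, and raising any rate decreases both $\Phi$ and $R_a$.

Suppose $B^{-1}=\sum_e v_ev_e^T$, where each $v_e$ involves at most two nodes. By (6), $B_S^-$ dominates the sum of the terms supported in $S$. Hence $\mathbb EB_S^-\succeq q^2B^{-1}$ at rate $q$, which proves the Laplacian example.

### A.2 Proof of Lemma 2

**Splitting the patterns.** Fix the training coordinates and examine them in order. Given its earlier choices, a node sends the next coordinate with a probability known to the server. This probability is at least
$$(k-TM)/d\ge2q\ge1-(1-q)^2.$$
Using private randomness, the server can therefore produce two independent Bernoulli($q$) bits that both vanish when the coordinate is not sent. Their conditional law does not depend on the past. So all $S_j',S_j''$ in the training set are independent patterns of rate $q$.

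**The blocks.** Let $G^{(t)}$ be the average of $z_jz_j^T$ over block $t$. Apply (5) without replacement to $G_\delta^{-1/2}z_jz_j^TG_\delta^{-1/2}$, with $b=v=\mu$. With probability at least $1-\beta/3$, all blocks satisfy
$$-\theta G_\delta\preceq G^{(t)}-G\preceq\theta G_\delta. \tag{7}$$
Fix such blocks.

**One step.** Condition on the earlier steps, and suppose $A=A_t\succeq G_\delta$. This holds for $t=0$. Define
$$\tilde z_j=A^{-1/2}z_j,\qquad \tilde G=A^{-1/2}GA^{-1/2},\qquad P_S=A^{1/2}A_S^-A^{1/2},\qquad \bar P=\mathbb EP_S,$$
and define $\tilde G^{(t)}$ in the same way as $\tilde G$. Each $P_S$ is an orthogonal projector. We have $\|\tilde z_j\|^2\le\mu$, $\tilde G\preceq I$ and $\|\tilde G^{(t)}-\tilde G\|\le\theta$.

Let $Q=A^{1/2}\widehat WA^{1/2}+2\theta I$. By (5), except with probability $\beta/(3T)$,
$$\bar P+\theta I\preceq Q\preceq\bar P+3\theta I. \tag{8}$$
Fix such a $Q$. Then $U=A^{1/2}Q^{-1}A^{1/2}\preceq\Phi_q(A)$.

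Put $u_j=Q^{-1/2}P_{S_j'}\tilde z_j$, $v_j=Q^{-1/2}P_{S_j''}\tilde z_j$ and $Y_j=(u_jv_j^T+v_ju_j^T)/2$. Both vectors have squared norm at most $\mu/\theta$. Thus
$$\|Y_j\|\le\frac\mu\theta,\qquad Y_j^2\preceq\frac\mu{2\theta}(u_ju_j^T+v_jv_j^T).$$
Moreover,
$$\frac1M\sum_j\mathbb Eu_ju_j^T=Q^{-1/2}\,\mathbb E[P_S\tilde G^{(t)}P_S]\,Q^{-1/2}\preceq2Q^{-1/2}\bar PQ^{-1/2}\preceq2I,$$
and likewise for $v_j$. Let $\bar Y=\frac1M\sum_jY_j$. By (5) with $v=2\mu/\theta$, we get $\|\bar Y-\mathbb E\bar Y\|\le\sqrt\theta$ except with probability $\beta/(3T)$.

Independence of the two patterns gives $\mathbb E\bar Y=Z\tilde G^{(t)}Z^T$, where $Z=Q^{-1/2}\bar P$. By (8),
$$\|Z\|\le1,\qquad \|Z-Q^{1/2}\|\le3\sqrt\theta,\qquad \|Q\|\le2.$$
Therefore
$$\|\bar Y-Q^{1/2}\tilde GQ^{1/2}\|\le\sqrt\theta+\theta+3(1+\sqrt2)\sqrt\theta\le10\sqrt\theta=\eta/2 .$$
The first term of (1) equals $A^{1/2}Q^{-1/2}\bar YQ^{-1/2}A^{1/2}$. It therefore lies between $G-\frac\eta2U$ and $G+\frac\eta2U$. This gives (2) for this step. Induction and a union bound finish the proof. ∎

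### A.3 Proof of Theorem 1

Let $\Lambda=\log(NK/(\varepsilon\delta))$. Each high-probability statement below may fail with probability $\beta$, where $\log(1/\beta)=O(\Lambda)$. We choose $\beta$ in Step 5. The assumption on $k$ makes Lemma 2 applicable.

We first analyze training on $J_1$. Suppose node $i$ sent $c_i$ of these coordinates. Conditionally on the training, the pattern of any other column has the product law $\pi'$ with rates
$$p_i'=\frac{k-c_i}{d-TM}\ge q .$$
Write $V'$ and $\Phi'$ for the quantities under $\pi'$. Let $D_S=\operatorname{diag}(\mathbf 1\{i\in S\}/p_i')$, with rate $1$ for stored rows.

If a required inverse does not exist, or a computed iterate is not between $\delta I$ and $16I$, the server uses the unbiased rule $D_Sa$.

**Step 1: Contraction.** Let $B\succeq\delta I$ be $K$-observable. Suppose a positive definite sequence satisfies $A_0\preceq8I$ and $A_{t+1}\preceq B+\eta\Phi_q(A_t)$. Then $A_t\preceq\alpha_tB$, where
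$$\alpha_0=8/\delta,\qquad \alpha_{t+1}=1+\varepsilon\alpha_t/4 .$$
Our choice of $T$ gives $\alpha_T\le1+\varepsilon$. On the event of Lemma 2, it follows that
$$G_\delta\preceq A_T\preceq(1+\varepsilon)B\quad\text{for every }K\text{-observable }B\succeq G_\delta. \tag{9}$$
On that event all $A_t\preceq4I$, because $G_\delta\preceq2I$ and $\eta\le q/4$.

**Step 2: Making the learned matrix observable.** For $0\prec A\preceq4I$ and $\eta\le q/2$, consider
$$\Gamma_0=8I,\qquad\Gamma_{t+1}=A+\eta\Phi_q(\Gamma_t). \tag{10}$$
Since $\Gamma_1\preceq\Gamma_0$, the sequence decreases. Thus $\eta\Phi_q(\Gamma_t)\preceq\Gamma_{t+1}\preceq\Gamma_t$, so each $\Gamma_t$ is $(1/\eta)$-observable.

The server runs $T$ steps of (10) with $A=A_T$, replacing each expectation by an average over simulated patterns. Call the iterates $\hat\Gamma_t$, and let $\gamma=\varepsilon/T$. We claim that with high probability
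$$e^{-t\gamma}\Gamma_t\preceq\hat\Gamma_t\preceq e^{t\gamma}\Gamma_t .$$
If this holds at step $t$, then $\hat\Gamma_t$ is $(3/\eta)$-observable, so its averaged projector is at least $(\eta/3)I$. By (5), polynomially many simulations estimate that average within $\gamma\eta/6$. This determines $\Phi_q(\hat\Gamma_t)$ within a factor $e^{\pm\gamma}$, which proves the next step.

Put $\Gamma=\hat\Gamma_T$ and $K'=3/\eta$. Apply Step 1 to (10), with $(1+\varepsilon)B$ in place of $B$. We conclude that $\Gamma$ is $K'$-observable, that $\Gamma\preceq16I$, and that
$$G_\delta\preceq\Gamma\preceq(1+C\varepsilon)B. \tag{11}$$

**Step 3: Drawing an exactly unbiased rule.** Let $\Pi_S=\Gamma_S^-\Gamma$ and $\bar\Pi=\mathbb E_{\pi'}\Pi_S$. Using independent simulated patterns $S^{(s)}\sim\pi'$, set
$$r_0=a,\qquad r_{s+1}=(I-\Pi_{S^{(s)}})r_s,\qquad w(S)=\Pi_S\sum_{s<L}r_s+D_Sr_L .$$
Since $\mathbb E\bar\Pi r_s=\mathbb E(r_s-r_{s+1})$, telescoping gives $\mathbb Ew(S)=a$. This holds for every $\Gamma\succ0$, whether or not training succeeded. The server averages $\lceil(2K'/\varepsilon)^2\rceil$ independent copies of this rule. Call the average $\hat w$.

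Suppose Step 2 succeeded. Let $V=V_a'(\Gamma)$, and write $|Y|=(\mathbb E\|Y\|_\Gamma^2)^{1/2}$. The operator $\bar\Pi$ is self-adjoint in the $\Gamma$ inner product, with spectrum in $[1/K',1]$. By Lemma 1, $|r_1|^2\le V$. Hence
$$|r_s|^2\le(1-1/K')^{s-1}V\qquad(s\ge1).$$
The sum $u=\sum_{s\ge0}r_s$ therefore satisfies $|u-a|\le2K'\sqrt V$ and $\mathbb Eu=\bar\Pi^{-1}a$. The rule $\Pi_S\mathbb Eu=\Gamma_S^-\Phi'(\Gamma)a$ is the optimal unbiased rule for $\Gamma$.

Averaging the copies reduces the deviation of $u$ from its mean to at most $\varepsilon\sqrt V$. Truncating at $L$ and adding $D_Sr_L$ changes the rule by at most
$$\big(2K'+4/(q\sqrt\delta)\big)(1-1/K')^{(L-1)/2}\sqrt V .$$
This is at most $\varepsilon\sqrt V$ for $L=O(K'\Lambda)$. Together with (11), we obtain
$$\mathbb E\|\hat w(S)-a\|_G^2\le(1+2\varepsilon)^2V\le(1+C\varepsilon)V_a'(B). \tag{12}$$
All these computations take polynomial time.

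**Step 4: Returning to rate $p$.** Let $\pi$ be the pattern law of rate $p$. We have
$$p_i'-p=\frac{pTM-c_i}{d-TM}.$$
By Hoeffding's inequality for sampling without replacement, $(c_i-pTM)^2\le CTM\Lambda$ for all $i$ with high probability. On this event, the chi-squared divergence of $\pi'$ from $\pi$ satisfies
$$\chi^2=\prod_{i\le n}\Big(1+\frac{(p_i'-p)^2}{p(1-p)}\Big)-1\le e^{Cn\varepsilon\Lambda/d}-1\le\frac{\varepsilon^2}K .$$

Let $w^*$ attain $V_a(B)$ under $\pi$, and put $\varphi=w^*-a$. Its bias $b=\mathbb E_{\pi'}\varphi$ satisfies $\|b\|_B^2\le\chi^2V_a(B)$ by Cauchy–Schwarz. The rule $B_S^-\Phi'(B)b$ has mean $b$ under $\pi'$. Its second moment in the $B$-norm is
$$b^T\Phi'(B)b\le K\|b\|_B^2\le\varepsilon^2V_a(B).$$
Subtracting it from $w^*$ gives an unbiased rule under $\pi'$, so
$$\sqrt{V_a'(B)}\le\big(\mathbb E_{\pi'}\|\varphi\|_B^2\big)^{1/2}+\varepsilon\sqrt{V_a(B)} .$$
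The average of $\pi'$ over the training outcomes is exactly $\pi$. Hence the expectation of $V_a'(B)$, restricted to the event above, is at most $(1+\varepsilon)^2V_a(B)$.

**Step 5: Adding the errors.** Every column is decoded by a conditionally unbiased rule, so $\hat x_a$ is unbiased.

Since $\sum_{j\notin J_1}z_jz_j^T\preceq dG$, inequality (12) and Step 4 bound the contribution of successful training outside $J_1$ by $(1+C\varepsilon)dV_a(B)$. Given the training on $J_2$, the set $J_1$ is uniform among the remaining coordinates and independent of their patterns. Its contribution obeys the same bound, multiplied by $TM/(d-TM)\le\varepsilon$.

It remains to bound the contribution of failures. We always have $\|r_s\|_\Gamma\le\|a\|_\Gamma$. Thus, in every case,
$$\|\hat w(S)-a\|\le Z_0\|a\|,\qquad Z_0=1+4(L+1/q)/\sqrt\delta .$$
Since $\sum_j\|z_j\|^2\le d$, failures contribute at most $C\beta dZ_0^2\|a\|^2$. On the other hand,
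$$V_a(B)\ge R_a(B)\ge R_a(\delta I)\ge\delta\|a\|^2/2.$$
Taking $\beta=\varepsilon\delta/Z_0^2$ completes the proof. ∎

### A.4 Proof of Theorem 2

Define a linear, order-preserving map $\mathcal E$ on symmetric matrices by
$$\mathcal E(B)_{il}=\mathbb E\,(w_i(S)-e_i)^TB(w_l(S)-e_l)\qquad(i,l\le n),$$
with all other entries zero. For any $a\in\mathbb R^N$, the rule $\sum_{i\le n}a_iw_i+\sum_{i>n}a_ie_i$ is unbiased. Lemma 1 therefore gives
$$\Phi_q(B)\preceq B+\mathcal E(B).$$
By (3), $\operatorname{tr}\mathcal E(Y)\le H\operatorname{tr}Y$ for every $Y\succeq0$ supported on the nodes.

Put $\varepsilon_0=c\varepsilon$ and $\gamma=\varepsilon_0/(2H)$. The series
$$Y=\sum_{t\ge1}\gamma^t\mathcal E^t(G_\delta)$$
converges and is supported on the nodes. It satisfies $\operatorname{tr}Y\le(\varepsilon_0/H)\operatorname{tr}\mathcal E(G_\delta)$.

For $B=G_\delta+Y$ we have $\gamma\mathcal E(B)=Y\preceq B$. Thus $B$ is $(1+1/\gamma)$-observable. The first inequality in (3) gives
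$$dV_{\bar a}(B)\le\mathrm{MSE}_\delta(w)+\frac{dH}{n^2}\operatorname{tr}Y\le\mathrm{MSE}_\delta(w)+\frac{\varepsilon_0}{n^2}\sum_i\mathrm{MSE}_\delta(w_i).$$
Apply Theorem 1 with accuracy $\varepsilon_0$ and $K=1+2H/\varepsilon_0$. ∎

**Stability of Rand-$k$-Spatial.** Let $g(m)=1+\rho(m-1)$. Its estimate of $\sum_iz_i$ is $\bar\beta\sum_{i\in S}z_i/g(|S|)$, and is zero if $S$ is empty. Here $\bar\beta^{-1}=p\,\mathbb E[1/g(m+1)]$ with $m\sim\mathrm{Bin}(n-1,p)$.

Add node $i$ to $m$ other senders. The estimate changes by at most $\bar\beta(|z_i|+|y|)/g(m+1)$, where $y$ is the average of those senders' values, or $0$ if $m=0$. By the Efron–Stein inequality, the variance is at most
$$4p\bar\beta^2\,\mathbb E[g(m+1)^{-2}]\,\|z\|^2.$$
With $\bar m=1+(n-1)p$, Jensen's inequality gives $\bar\beta\le g(\bar m)/p$. Also $g(\bar m)/g(m+1)\le\max\{1,\bar m/(m+1)\}$ and $\mathbb E(m+1)^{-2}\le\min\{1,2/(np)^2\}$. The variance is therefore at most $28\|z\|^2/p$.

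### A.5 Proof of Corollary 1

Extract $\ell+1$ independent patterns of rate $\tau=q/(\ell+1)$ from the available pattern. Let $D_1,\dots,D_{\ell+1}$ be their diagonal indicator matrices, divided by $\tau$. For a column $z$, set
$$y_0=0,\qquad y_s=y_{s-1}+PD_s(z-y_{s-1}),\qquad \hat z=y_\ell+D_{\ell+1}(z-y_\ell).$$
This estimate is linear and unbiased. The residual $r_s=z-y_s$ satisfies
$$r_s=(I-P)z+P(I-D_s)r_{s-1}.$$
The two terms are orthogonal, and $\mathbb E\|P(I-D_s)r\|^2\le(\nu/\tau)\|r\|^2$ for fixed $r$. Since $\nu/\tau\le1/2$,
$$\mathbb E\|\hat z-z\|^2\le\frac1\tau\mathbb E\|r_\ell\|^2\le\frac1\tau\Big(2\|(I-P)z\|^2+(\nu/\tau)^\ell\|z\|^2\Big). \tag{13}$$
The entries of $\hat z-z$ are uncorrelated. The error of their mean is therefore the left side of (13) divided by $n^2$.

Averaging over the extraction gives deterministic rules with no larger errors. They are $(3/\tau)$-stable. Sum (13) over the columns, use stability to bound the effect of $\delta$, and apply Theorem 2. ∎

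### A.6 Proof of Theorem 3

(a) Given all observations, the conditional mean of $u^Tz_j$ is $(\Sigma_{S_j}^-\Sigma u)^Tz_j$. Taking $u=a$ proves the first claim.

Now take $u=\Sigma^{-1}\Phi_p(\Sigma)a$. This conditional mean is then the optimal unbiased linear estimate, which we call $f_j^*$. Let $f_j$ be any unbiased estimate with finite second moment. Then
$$\mathbb E[(f_j-f_j^*)(f_j^*-a^Tz_j)]=\mathbb E[(f_j-f_j^*)(u-a)^Tz_j]=0,$$
because $\mathbb E[f_j-f_j^*\mid X]=0$. So $f_j$ has at least the error of $f_j^*$.

(b) Let $r=2k$. Fix an $r\times d$ matrix $F$ with orthonormal rows and columns of equal norm. Let $X=\Xi F$, where $\Xi$ is an $n\times r$ standard Gaussian matrix. Then $\mu\le r$. We omit a fixed rescaling that ensures $\operatorname{tr}G\le1$ on the event used below.

Each node reveals at most $k$ linear functionals of its own row of $\Xi$. The posterior of $\bar x$ is therefore Gaussian, with covariance of trace at least $r/(2n)$. By the inequalities of Anderson and Paley–Zygmund, any estimate has squared error at least $r/(4n)$ with probability at least $1/12$.

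Standard Gaussian bounds show that, with probability at least $0.98$, the following all hold:

- $\sigma_{\min}(\Xi)^2\ge n/4$;
- every row of $\Xi$ has squared norm at most $Cr$;
- $\|X\|_F^2\le100nr$.

Some $X$ in this event thus forces an expected error of at least $r/(64n)$.

For this $X$, the column space of $\Xi$ has $\nu\le Cr/n\le p/12$. The rules of Appendix A.5 with $\ell=1$ are $(18/p)$-stable. By (13), they satisfy
$$\mathrm{MSE}(w)+\frac1{n^2}\sum_i\mathrm{MSE}(w_i)\le\frac{72\nu\|X\|_F^2}{p^2n^2}\le\frac{Cr^2}{p^2n^2}.$$
Comparing the two bounds proves the claim. ∎

### A.7 Proof of Lemma 3

Run (10) at rate $\tau$ with $A=G_\delta$ and $\eta=1/K$. The sequence decreases to a limit
$$B=G_\delta+\Phi_\tau(B)/K .$$
This matrix is $K$-observable, and $\mathbb E\operatorname{tr}(B_S^-(B-G_\delta))=N/K$.

Fix a node $i$. Let $h(S)$ be the maximum of $u^T(B-G_\delta)u/u^TBu$ over nonzero $u$ supported on $S\cup\{i\}$. Then $h$ is increasing and takes values in $[0,1]$. Also,
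$$h(S)\le\operatorname{tr}(B_{S\cup\{i\}}^-(B-G_\delta)).$$
The set $S\cup\{i\}$ has the law of $S$ conditioned on an event of probability $\tau$. Hence $\mathbb Eh\le N/(\tau K)$.

Let $v_B(S)$ be the minimum of $\|w-e_i\|_B^2$ over $w$ supported on $S$. This function is decreasing, and $v_{G_\delta}(S)\ge(1-h(S))v_B(S)$. Harris's inequality [16] states that two decreasing functions of independent bits are nonnegatively correlated. Therefore
$$R_{e_i}(G_\delta)\ge\mathbb E[(1-h)v_B]\ge\Big(1-\frac N{\tau K}\Big)R_{e_i}(B).\qquad∎$$

### A.8 Proof of Theorem 4

Use the parameters
$$\varepsilon_0=\frac{c\varepsilon}n,\quad \tau=\Big(1-\frac{\varepsilon_0}n\Big)p,\quad K=\frac N{\tau\varepsilon_0},\quad\eta=\frac{\varepsilon_0}{4K},\quad\theta=\frac{\eta^2}{700N},\quad M=\Big\lfloor\frac{\varepsilon_0k}{nT}\Big\rfloor .$$
Since $(k-TM)/d\ge\tau$, the training patterns can be thinned to independent patterns of rate $\tau$, as in Appendix A.2. We keep the notation of that appendix, now at rate $\tau$. A polynomial lower bound on $k$ ensures $M\ge C\mu\theta^{-2}\log(NT/\beta)$, so (7) and (8) hold with high probability.

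**A matrix Harris inequality.** Suppose $F_1,F_2$ are symmetric matrix functions of independent bits, both increasing in the semidefinite order. Then
$$\mathbb E\operatorname{tr}(F_1F_2)\ge\operatorname{tr}(\mathbb EF_1\,\mathbb EF_2).$$
For one bit, the difference is $\tau(1-\tau)$ times the trace of a product of two positive semidefinite increments. Conditioning on one bit at a time proves the general case, as in the scalar proof.

Let $\mathcal F(\Delta)=\mathbb E[P_S\Delta P_S]$. It is an average of orthogonal projectors on the space of symmetric matrices with the Frobenius inner product. Taking $F_1=P_S$ and $F_2=\Delta P_S\Delta$ gives
$$\langle\Delta,\mathcal F\Delta\rangle\ge\operatorname{tr}(\bar P\Delta\bar P\Delta). \tag{14}$$

**Refinement from one pattern.** The server estimates $\mathcal F$ within $\theta$ in operator norm by simulation, using (5) in dimension at most $N^2$. It adds $2\theta$ times the identity and calls the result $\mathcal Q$. From the thinned patterns of the block it computes
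$$\bar Y=\frac1M\sum_jP_{S_j}\tilde z_j\tilde z_j^TP_{S_j},$$
which uses only observed entries. It replaces the first term of (1) by $A^{1/2}(\mathcal Q^{-1}\bar Y)A^{1/2}$.

By (7), and (5) with $b=\mu$ and $v=2\mu$, we have $\|\bar Y-\mathcal F\tilde G\|\le2\theta$ with high probability. Thus $\|\bar Y-\mathcal Q\tilde G\|_F\le5\theta\sqrt N$. Put $\Delta=\mathcal Q^{-1}\bar Y-\tilde G$. Since $\mathcal Q\succeq\mathcal F+\theta\,\mathrm{id}$,
$$\langle\Delta,\mathcal F\Delta\rangle+\theta\|\Delta\|_F^2\le\langle\Delta,\mathcal Q\Delta\rangle\le25\theta N .$$
Combining this with (8) and (14),
$$\|Q^{1/2}\Delta Q^{1/2}\|_F^2\le\operatorname{tr}(\bar P\Delta\bar P\Delta)+7\theta\|\Delta\|_F^2\le175\theta N=\eta^2/4 .$$
Hence (2) holds at rate $\tau$. So does (9), with accuracy $\varepsilon_0$.

**Decoding.** Use the rule $A_S^-Aa$ with $A=A_T$, cross-fitted as before, and take $B$ from Lemma 3. The conditional rates are at least $\tau$, and $R_a$ decreases with the rates. The accounting in Step 5 of Appendix A.3, including failures, therefore gives
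$$\mathbb E\|\hat x_a-X^Ta\|^2\le(1+C\varepsilon_0)\,dR_a^\tau(B),$$
where the superscript records the rate. The rule is linear in $a$, so the estimate for $\bar a$ is the average of the $\hat x_i$.

Lemma 3 gives $R_{e_i}^\tau(B)\le(1+2\varepsilon_0)R_{e_i}^\tau(G_\delta)$. The probability of any pattern at rate $\tau$ is at most $(\frac{1-\tau}{1-p})^n\le e^{\varepsilon_0}$ times its probability at rate $p$. Hence $R_a^\tau\le e^{\varepsilon_0}R_a$, which proves the bound for each node.

Finally, $R_a^\tau(B)-R_a^\tau(G_\delta)$ and $R_a(G_\delta)$ are nonnegative quadratic forms in $a$. By convexity, the value of each at $\bar a$ is at most its average over $e_1,\dots,e_n$. The error for the mean is therefore at most
$$dR_{\bar a}(G_\delta)+\frac{C\varepsilon_0}n\sum_idR_{e_i}(G_\delta).$$
Our choice of $\varepsilon_0$ completes the proof. ∎
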